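# Many Electrical Flows for the Price of One: The Laplacian Paradigm in the Broadcast CONGEST Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop the Laplacian paradigm in the Broadcast CONGEST model, on networks with $n$ vertices and diameter $D$. We give a Laplacian solver that takes $\tilde O(\sqrt n+D)$ rounds, which is optimal up to logarithmic factors. We then show that the $\sqrt n$ term does not have to be paid for every system. After $n^{o(1)}(\sqrt n+D)$ rounds of preprocessing, adaptively chosen electrical flows can be computed to accuracy $\eta$ on every edge in $n^{o(1)}(n^{1/4}/\eta+D)$ rounds each. As an application, we compute exact minimum cost flows on graphs of any density in $O(n^{0.99})$ rounds whenever $D\le n^{2/5}$.

## 1 Introduction

In the Broadcast CONGEST model, the input graph is also the communication network. In each round, a vertex sends a single message of $O(\log n)$ bits, which all its neighbors receive. If it may send different messages to different neighbors, we obtain the CONGEST model. If everybody hears its message, we obtain the Broadcast Congested Clique (BCC).

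Forster and de Vos [FdV22] computed spectral sparsifiers in Broadcast CONGEST. Their Laplacian solver and their $\tilde O(\sqrt n)$-round minimum cost flow algorithm need the BCC, because every vertex learns the whole sparsifier. They point out that sparsification had been an obstacle to running the CONGEST solver of Forster et al. [FGL+21] under the broadcast constraint.

That solver takes $n^{o(1)}(\sqrt n+D)$ rounds (see also [ALH+22]), and $\tilde\Omega(\sqrt n+D)$ rounds are necessary [FGL+21]. This lower bound limits what the paradigm can do. The interior point method of Lee and Sidford [LS14] solves $\tilde O(\sqrt n)$ systems, and so leads to $n^{1/2+o(1)}(\sqrt n+D)$ rounds for minimum cost flow [dV23]. To our knowledge, this is still the best published CONGEST bound, even for maximum flow (see [Sen26]). To get below $n$ with this method, a typical iteration has to be cheaper than a Laplacian solve.

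**Our contributions.** Throughout, input numbers are polynomially bounded, algorithms succeed with high probability, and $\hat O$ hides factors $n^{o(1)}$. Our main result is that electrical flows do become cheaper when the error is measured on each edge separately.

**Theorem 1.1.** *Let $G$ be a weighted network with Laplacian $L$ and effective resistances $R_e$. After $\hat O(\sqrt n+D)$ rounds of preprocessing, a Broadcast CONGEST algorithm answers polynomially many adaptive queries $(b,\eta)$, where $b\perp\mathbf 1$, $b^TL^+b\le1$ and $n^{-1/4}\le\eta\le1$. Every edge $e=uv$ learns $(L^+b)_u-(L^+b)_v$ up to additive error $\eta\sqrt{R_e}$. A query takes $\hat O(n^{1/4}/\eta+D)$ amortized rounds.*

Note that $\sqrt{R_e}$ is the largest value this potential difference can have. For $D\le n^{1/4}$ and constant $\eta$, we thus get $n^{1/4}$ electrical flows for almost the cost of one.

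The preprocessing relies on the following solver. It works under the broadcast constraint, and it replaces the $n^{o(1)}$ overhead of [FGL+21] by a polylogarithmic one.

**Theorem 1.2.** *There is a Broadcast CONGEST algorithm that, given $b\perp\mathbf 1$ and $\epsilon\in(0,1/2]$, computes $x$ with $\|x-L^+b\|_L\le\epsilon\|L^+b\|_L$ in $(\sqrt n+D)\operatorname{polylog}(n/\epsilon)$ rounds.*

Together, these give a flow algorithm that is sublinear whenever $D\le n^{1/2-\Omega(1)}$.

**Theorem 1.3.** *There is a Broadcast CONGEST algorithm that computes an exact minimum cost maximum $s$-$t$ flow in a directed graph with integral costs and capacities in $\hat O(n^{91/92}+n^{17/18}D^{1/9}+\sqrt nD)$ rounds.*

**Overview.** In Section 3, we shrink a sparsifier by random deletions and contractions. This idea is due to Li and Schild [LS18], and we choose the edges essentially as in [FGL+21]. However, we pick new terminals after every batch and use the resulting chain in both directions. This removes the recursion and the random walks of [FGL+21]. The chain is applied as in [KLP+16].

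In Section 4, we split the inverse Laplacian into a local part and a part of rank $\hat O(\sqrt n)$. Pipelining lets us evaluate the local part on $\sqrt n$ vectors at once. The other part is treated as in the BCC solver of [FdV22]: everybody knows a sparsifier, and we correct residuals. We round each residual randomly to a sparse vector. Such noise could grow polynomially in every iteration. We show that the localization theorem of Schild, Rao and Srivastava [SRS18] prevents this.

In Section 5, one preprocessing serves many interior point steps. Batching such steps is known from sequential algorithms [CLS19, GLP21].

## 2 Preliminaries

### 2.1 Laplacians

All graphs are connected and have a *ground* vertex with potential $0$. In the input graph we ground an arbitrary vertex. Let $B$ be the incidence matrix without the ground column, and let $k$ be the edge weights. We write
$$A=\operatorname{diag}(k)^{1/2}B,\qquad L=A^TA,\qquad \Pi=AL^{-1}A^T .$$
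The matrix $\Pi$ is an orthogonal projection, and $\sigma_e=\Pi_{ee}=k_eR_e$ is the *leverage score* of $e$. We write $X\approx_\epsilon Y$ for $e^{-\epsilon}Y\preceq X\preceq e^\epsilon Y$, and $|X|$ for the entrywise absolute value.

Let $T$ be a set of non-ground vertices. Let $K_T$ be the inverse of the block of $L$ outside $T$, padded with zeros. The harmonic extension $P_T$ consists of the columns $T$ of $I-K_TL$. The Schur complement $S_T=P_T^TLP_T$ is again a grounded Laplacian, and
$$L^{-1}=K_T+P_TS_T^{-1}P_T^T,\qquad S_T^{-1}=(L^{-1})_{TT}.\tag{1}$$

If $Z\preceq L^{-1}\preceq\kappa Z$, then Richardson iteration applies $L^{-1}$ with $\tilde O(\kappa)$ multiplications by $Z$ and $L$. As is customary, we treat the result as exact. All weights below lie within $2^{\pm\operatorname{polylog}n}$, so polylogarithmically many bits of precision suffice.

### 2.2 Known Tools

**Theorem 2.1** [FdV22]. *In $\tilde O(1)$ Broadcast CONGEST rounds one can compute a reweighted subgraph $G_0$ with $L_{G_0}\approx_1L_G$, and an orientation of $G_0$ with out-degree $\tilde O(1)$.*

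**Theorem 2.2** [SRS18]. *Every weighted graph on $n$ vertices satisfies $\||\Pi|\|=O(\log^2n)$.*

We also use the following standard facts. The probabilistic ones hold with high probability.

- If $\sum y_ey_e^T\preceq I$, $\|y_e\|^2\le\delta$, and each $e$ is sampled independently with probability at most $p$, then the sampled sum has norm $O(p+\delta\log n)$. For symmetric $M_e$ and random signs, $\|\sum\pm M_e\|^2=O(\log n\,\|\sum M_e^2\|)$ [Tro12].
- Inner products with $O(\epsilon^{-2}\log n)$ Gaussian or Cauchy vectors give the $\ell_2$ or $\ell_1$ norm of a vector up to a factor $1\pm\epsilon$ [Ind06].
- A linear sketch of $z$ with $\tilde O(s)$ entries and a seed of $\tilde O(1)$ bits gives all coordinates of $z$ up to $\|z\|_1/s$ [CM05].
- Every $n$-point metric embeds into $\ell_2$ with distortion $O(\log n)$ [Bou85].

### 2.3 Computing on Minors

On a BFS tree, computing $q$ global sums or publishing $q$ numbers takes $\tilde O(q+D)$ rounds.

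A *minor* arises from $G_0$ by deleting, reweighting and contracting edges. We also allow one additional edge from each vertex to the ground. Each non-ground vertex of a minor is a *supernode*, that is, a tree in the network. Each edge is managed by its tail in $G_0$.

In an *aggregation*, edges send numbers to their endpoints, and each supernode returns the sum or maximum to its edges. A *step* is an aggregation, a global sum, or the contraction of a forest.

**Lemma 2.3.** *A step takes $\tilde O(\sqrt n+D)$ rounds. On supernodes with at most $\sqrt n$ vertices, $q$ simultaneous aggregations take $\tilde O(\sqrt n+q)$ rounds.*

*Proof.* A vertex manages $\tilde O(1)$ edges, so it can broadcast their numbers. Sending a partial sum to the parent, or the total to all children, is a broadcast. Pipelining gives the second claim.

For the first claim we argue as in [KP98]. Sample $\tilde O(\sqrt n)$ vertices and grow fragments from them along the trees for $\sqrt n$ rounds. This covers all trees with more than $\sqrt n$ vertices. Then publish the tree edges between fragments and the partial result of each fragment. ∎

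## 3 Laplacian Solving

### 3.1 Choosing Terminals

**Lemma 3.1.** *Given a minor $H$ with $m$ edges and $\beta\ge2$, in $\tilde O(\beta)$ steps we find a set $T$ of $O((m/\beta+1)\log n)$ vertices with the following property. For every $T'\supseteq T$, we can apply $K_{T'}$ with $\tilde O(\beta^3)$ aggregations on the vertices outside $T'$.*

*Proof.* Compute a maximum weight spanning tree $M$ with Borůvka's algorithm. In this proof, the ground counts as a terminal. Put each vertex into $T$ with probability $\Theta(\log n/\beta)$, so that the components of $M-T$ have diameter at most $\beta$.

Root each component and process it from the leaves. Add a vertex to $T$ when the $H$-degrees in its remaining subtree sum to at least $\beta$. This adds at most $2m/\beta$ vertices. Afterwards, every component of $M-T'$ is incident to fewer than $\beta$ edges of $H$.

Let $x$ vanish on $T'$, and let $e=uv$ be an edge. All edges on the tree path from $u$ to $v$ have weight at least $k_e$. We may omit the part of this path between its first and last terminal. By Cauchy–Schwarz, $k_e(x_u-x_v)^2$ is then at most $2\beta$ times the energy of the tree edges incident to the components of $u$ and $v$. Summing over $e$ gives
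$$x^TL_Mx\le x^TLx\le2\beta^2x^TL_Mx .$$
We use $M$ as a preconditioner. Gaussian elimination on its components takes $O(\beta)$ aggregations. ∎

### 3.2 Removing Edges

For a small constant $c$, fix $\epsilon=c/\log^2n$, $p=c\epsilon/\log^3n$ and $\delta=p\epsilon^2/\log n$.

**Lemma 3.2.** *Let $H$ be a minor with $m$ edges, and let $|T|\le\delta m/8$. With $\tilde O(1)$ steps and applications of $L^{-1}$ and $K_T$, we compute a minor $H'$ of $H$ such that:*

1. *$H'$ has at most $(1-\Omega(p))m$ edges in expectation;*
2. *$(L'^{-1})_{TT}\approx_{O(p\epsilon)}(L^{-1})_{TT}$;*
3. *the operator $K'_T$ of $H'$ can be applied with $\tilde O(1)$ steps and applications of $K_T$.*

*Proof.* Let $Y=AP_TS_T^{-1/2}$, with rows $y_e$. Then $Y^TY=I$ and $YY^T=\Pi-AK_TA^T$. By applying $\Pi$ and $YY^T$ to Gaussian vectors, we estimate $\sigma_e$ and $\|y_e\|^2$. We obtain $\tilde\sigma_e\in[0,1]$ within $\epsilon$ of $\sigma_e$, on a grid of spacing $\Theta(\epsilon)$ that contains $1/2$. We also obtain a set of *steady* edges that contains all edges with $\|y_e\|^2\le\delta/4$ and none with $\|y_e\|^2>\delta$. Since $\sum\|y_e\|^2=|T|$, at least $m/2$ edges are steady.

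*Selecting edges.* Sample each steady edge into $F_0$ with probability $p$. For $e\in F_0$, let $a_e=\sum_{f\in F_0\setminus\{e\}}|\Pi_{ef}|$. For each bit of the edge identifiers, split $F_0$ by that bit and apply $\Pi$ to Cauchy vectors supported on either class. Each edge adds up its $\ell_1$ estimates for the classes that do not contain it. After doubling, this gives $a_e\le\tilde a_e\le O(\log n)a_e$. Let $F=\{e\in F_0:\tilde a_e\le\epsilon\}$.

By Theorem 2.2, at least $m/4$ steady edges have row sum $O(\log^2n)$ in $|\Pi|$. By Markov's inequality, each of them lies in $F$ with probability at least $p/2$. The matrix $E=\Pi_{FF}-\operatorname{diag}(\tilde\sigma)$ is symmetric with absolute row sums at most $2\epsilon$, so $\|E\|\le2\epsilon$. Matrix concentration gives $\|Y_F\|^2\le\|Y_{F_0}\|^2=O(p)$.

*Changing edges.* For $e\in F$, use a random sign to set
$$d_e=-\tilde\sigma_e\pm\max(\tilde\sigma_e,1-\tilde\sigma_e),$$
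and multiply $k_e$ by $1+1/d_e$. Here $d_e=-1$ means deletion and $d_e=0$ means contraction. We always have $d_e\notin(-1,0)$, so weights stay nonnegative. One of the two signs removes the edge, which proves (1). In particular, an edge is reweighted only $O(\log n)$ times in its lifetime.

We have $\operatorname{diag}(d)+\Pi_{FF}=\Sigma+E$, where $\Sigma$ is diagonal with random signs and entries of absolute value at least $1/2$. This matrix is invertible, so we neither delete a cut nor contract a cycle. The Woodbury formula, with contraction as a limit, gives
$$L'^{-1}=L^{-1}-L^{-1}A_F^T(\Sigma+E)^{-1}A_FL^{-1}.$$
Hence the relative error on $T$ is
$$\|Y_F^T(\Sigma+E)^{-1}Y_F\|\le\|Y_F^T\Sigma^{-1}Y_F\|+O(\epsilon)\|Y_F\|^2=O\big(\sqrt{\delta p\log n}+\epsilon p\big)=O(\epsilon p).$$
This proves (2). In particular, terminals stay distinct from each other and from the ground.

The same formula expresses $K'_T$ through $K_T$, with $\Sigma+E-Y_FY_F^T$ in place of $\Sigma+E$. This matrix is within $1/4$ of $\Sigma$, so a Neumann series inverts it. This proves (3). ∎

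### 3.3 The Solver

**Lemma 3.3.** *Let $H$ be a minor and $C$ a set of its vertices. With $\tilde O(1)$ steps and applications of $L^{-1}$, we compute a minor $H^*$ with $\tilde O(|C|+1)$ edges and $(L_{H^*}^{-1})_{CC}\approx_{1/\log n}(L^{-1})_{CC}$. For $C=\emptyset$, we also obtain an operator $Z\approx_1L^{-1}$ that is applied in $\tilde O(1)$ steps, without access to $L^{-1}$.*

*Proof.* Start with $H_0=H$. Let $T_i$ be the union of $C$ and the set that Lemma 3.1 gives for $H_i$ with a sufficiently large $\beta=\Theta(\log n/\delta)$. Obtain $H_{i+1}$ from Lemma 3.2. That lemma applies until $O((|C|+\log n)/\delta)$ edges are left, which happens after $r=O(\log n/p)$ iterations. The errors add up to $O(\epsilon\log n)\le1/\log n$. We take $H^*=H_r$.

Let $K_i,P_i$ be the operators of $T_i$ in $H_i$, and let $K'_i,P'_i$ be those in $H_{i+1}$. All four take $\tilde O(1)$ steps. During the construction we need to apply $L_i^{-1}$. For this, define
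$$W_0=L^{-1},\qquad W_{i+1}=K'_i+P'_i(W_i)_{T_iT_i}P_i'^T .$$
By (1) and induction, $W_i\approx_1L_i^{-1}$. Each level calls the previous one only once, so $W_i$ takes $\tilde O(1)$ steps and one application of $L^{-1}$. Richardson iteration then gives $L_i^{-1}$.

If $C=\emptyset$, we publish $H_r$ and use the chain in the other direction:
$$Z_r=L_r^{-1},\qquad Z_i=K_i+P_i(Z_{i+1})_{T_iT_i}P_i^T .$$
By the same argument, $Z=Z_0$ has the claimed properties. ∎

*Proof of Theorem 1.2.* Let $H$ be any minor. Adding edges to the ground gives the Laplacians $L+\lambda I$. For $\lambda\ge\|L\|$, the matrix $I/\lambda$ is a constant-factor preconditioner. We halve $\lambda$ repeatedly, and use the operator $Z$ for $L+2\lambda I$ to precondition the solves that Lemma 3.3 needs for $L+\lambda I$. The new operator does not call the old one, so the costs add up. After $\tilde O(1)$ halvings we have $\lambda\le\lambda_{\min}(L)$.

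Thus we can apply the inverse Laplacian of any minor in $\tilde O(1)$ steps. Finally, we use $G_0$ to precondition $G$. To multiply by $L_G$, each vertex only has to broadcast its potential. ∎

## 4 An Electrical Flow Oracle

In this section, $L$, $A$ and $\Pi$ refer to the input graph $G$, with non-ground vertices $V$. We now set $\epsilon=2^{-\sqrt{\log n}}$.

### 4.1 Splitting the Inverse

**Lemma 4.1.** *In $\hat O(\sqrt n+D)$ rounds we construct a graph $G_+\supseteq G$ and a set $C$ of $\tilde O(\sqrt n)$ of its vertices. Writing $K,P,S$ for the operators of $C$ in $G_+$, we have:*

1. *$(L_+^{-1})_{VV}\approx_\epsilon L^{-1}$ and $(L_+^{-1})_{VV}\preceq L^{-1}$;*
2. *$K$ can be applied to $q$ vectors in $\hat O(\sqrt n+q)$ rounds;*
3. *each vertex knows its row of $P$, and everybody knows a Laplacian $\tilde S\approx_\epsilon S$ with $\hat O(\sqrt n)$ edges.*

*Proof.* Start from $G_0$. Let $T_i$ consist of the set from Lemma 3.1 for $G_i$ with $\beta=1/\epsilon$, together with all supernodes of more than $\sqrt n$ vertices. Let $G_{i+1}$ be the minor that Lemma 3.3 gives for $G_i$ and $T_i$. The numbers of edges satisfy $m_{i+1}=\tilde O(\epsilon m_i+\sqrt n)$, so $m_r=\tilde O(\sqrt n)$ for some $r=O(\sqrt{\log n})$.

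Take disjoint copies of $G_0,\dots,G_r$ with a common ground. Identify each vertex of $T_i$ with the vertex of $G_{i+1}$ that contains it, and identify the vertices of $G_0$ with those of $G$. Define
$$M_i=\sum_{j\ge i}L_{G_j},\qquad L_+=L+\gamma M_0,\qquad\gamma=\Theta(\epsilon/r),$$
and let $C$ consist of the non-ground vertices of $G_r$.

(1) By downward induction, the Schur complement of $M_i$ onto $V(G_i)$ is at most $c_iL_{G_i}$, where $c_r=1$ and $c_i=1+e^{1/\log n}c_{i+1}$. So the Schur complement of $L_+$ onto $V$ lies between $L$ and $(1+O(\gamma r))L$.

(2) Eliminating $V(G_i)\setminus T_i$ from $M_i$ leaves $M_{i+1}$ plus the Schur complement of $G_i$ onto $T_i$. This sum lies between $M_{i+1}$ and $3M_{i+1}$. Ground $C$ and eliminate level by level, replacing this sum by $M_{i+1}$ each time. The result is a preconditioner for $K$ with condition number $O(3^r/\gamma)=n^{o(1)}$. By Lemma 3.1, applying $K$ therefore takes $n^{o(1)}$ aggregations and multiplications by $L$.

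Only vertices outside $C$ aggregate. A large supernode stays a terminal at all later levels, so it belongs to $C$. Hence the second part of Lemma 2.3 applies.

(3) We compute the $|C|$ columns of $P$ using (2). The weight of the edge $ab$ in $S$ is $\sum_vk_{av}P_{vb}$, where the column of the ground is $\mathbf 1-P\mathbf 1$. Thus $S$ is a multigraph in which each edge is known to some vertex.

We sparsify it as in [KLM+14]. Given a public approximation of $S+2\lambda I$, the vertices sample their edges by leverage scores [SS11] and publish the $\tilde O(|C|/\epsilon^2)$ samples. This gives an $\epsilon/2$-approximation of $S+\lambda I$. We start with a large $\lambda$ and halve it until it is negligible. ∎

From now on, $K$ denotes the block $K_{VV}$. Write $\tilde S=\tilde A^T\tilde A$, with $\tilde A$ the weighted incidence matrix. Let $U$ consist of the rows $V$ of $P\tilde S^{-1}\tilde A^T$. By (1),
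$$K+UU^T\approx_{2\epsilon}L^{-1}.\tag{2}$$
Put $Y=AU$, $N=I-AKA^T$ and $Q=AKA^T+YY^T$. Then $Q=\Pi Q\Pi$ and $\|\Pi-Q\|\le3\epsilon$. Moreover, $0\preceq AKA^T\preceq\Pi$.

### 4.2 Bounding Absolute Values

**Lemma 4.2.** *We have $\||N|\|=\tilde O(1)$ and $\||Y|\|=\tilde O(1)$.*

*Proof.* The matrix $AKA^T$ is a block of the projection matrix of $G_+$ with $C$ contracted into the ground. So the first bound follows from Theorem 2.2.

For the second, fix $u\ge0$ on the edges of $\tilde S$. Map $a\in C$ to the vector $\phi(a)$ with coordinates $u_f(\tilde S^{-1}\tilde A^T)_{af}$, and map the ground to $0$. For a graph $J$, write
$$\mathcal E_J(\phi)=\sum_{ab\in J}k_{ab}\|\phi(a)-\phi(b)\|_1^2 .$$
Then $\||Y|u\|^2=\mathcal E_G(P\phi)$. We bound this in three stages.

First, $\mathcal E_{\tilde S}(\phi)=\||\Pi_{\tilde S}|u\|^2=\tilde O(\|u\|^2)$ by Theorem 2.2.

Second, embed the distances $\|\phi(a)-\phi(b)\|_1$ into $\ell_2$ and apply $S\preceq2\tilde S$ to each coordinate. This gives $\mathcal E_S(\phi)=\tilde O(\mathcal E_{\tilde S}(\phi))$.

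Third, consider the union of $G_+$ and $S$, whose Schur complement onto $C$ is $2S$. Its projection matrix has the block $\Pi'=A_+P(2S)^{-1}A_S^T$. Every potential $x$ on $C$ satisfies $A_+Px=2\Pi'A_Sx$, and hence $|A_+Px|\le2|\Pi'||A_Sx|$. Summing over the coordinates of $\phi$ and applying Theorem 2.2 gives $\mathcal E_{G_+}(P\phi)=\tilde O(\mathcal E_S(\phi))$. ∎

### 4.3 Answering Queries

*Proof of Theorem 1.1.* Choose $\ell=O(\sqrt{\log n})$ with $(3\epsilon)^\ell\le1/n$.

*Preprocessing.* Using Lemma 4.1, each vertex learns its rows of $LU$ and of $U_i=(I-KL)^iU$ for $i\le\ell$. We also prepare a stock of $\sqrt n$ independent pairs $(\xi,\xi')$. To get $\xi$, take 4-wise independent signs $g$ on the edges of $G_+$ from a short public seed, apply the operator of Lemma 4.1(2) to $A_+^Tg$, and restrict to $V$. Then $\mathbb E\,\xi\xi^T=K$. We set $\xi'=\sum_{i<\ell}(I-KL)^i\xi$. Each pair is used only once.

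*Rounding.* Let $\theta=\eta/(100\ell)$. We round a vector $z$ to $\hat z$ as follows. Coordinates with $|z_f|>\theta/2$ are kept. If $\theta2^{-h-1}<|z_f|\le\theta2^{-h}$ with $h\ge1$, then $\hat z_f=2^hz_f$ for $f\in F_h$ and $\hat z_f=0$ otherwise. Here $F_h$ is a fresh, public, pairwise independent sample of rate $2^{-h}$. Coordinates below $\theta/n^2$ are negligible and are dropped. Up to these, the coordinates of $\hat z-z$ are uncorrelated, with mean zero and variance at most $\theta^2$, and $\mathbb E|\hat z|=|z|$.

*The iteration.* Starting from $b_0=b$, define
$$z_i=U^Tb_i,\qquad b_{i+1}=(I-LK)b_i-LU\hat z_i .$$
We never compute $b_i$. Unrolling the recursion gives
$$z_i=U_i^Tb-\sum_{j<i}U_{i-1-j}^TLU\hat z_j,\tag{3}$$
$$L^{-1}(b-b_\ell)=\sum_{i<\ell}(I-KL)^iKb+\sum_{j<\ell}U_{\ell-1-j}\hat z_j .\tag{4}$$
Our answer is an estimate of (4). For the analysis, let $v_i=AL^{-1}b_i$. Then $\|v_0\|\le1$, $z_i=Y^Tv_i$, and
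$$v_{i+1}=Nv_i-Y\hat z_i=(I-Q)v_i-Y(\hat z_i-z_i).\tag{5}$$

*Publishing $\hat z_i$.* The first form of (5) gives $\mathbb E|v_{i+1}|\le(|N|+|Y||Y|^T)\,\mathbb E|v_i|$ entrywise. By Lemma 4.2, $\|\mathbb E|z_i|\|_2\le(\log n)^{O(\ell)}=n^{o(1)}$. As $z_i$ has $\hat O(\sqrt n)$ coordinates, we get $\mathbb E\|z_i\|_1=\hat O(n^{1/4})$.

By Markov's inequality, there is thus an $s=\hat O(n^{1/4}/\eta)$ such that, with probability $0.9$, the restriction of $z_i$ to $F_h$ has $\ell_1$ norm at most $s\theta2^{-h}/8$ for all $i$ and $h$. Here $F_0$ contains all coordinates.

By (3), once the earlier $\hat z_j$ are public, $z_i$ is a sum of vectors known to the individual vertices. So we can add up their linear sketches and learn each coordinate in $F_h$ up to $\theta2^{-h}/8$. Only $O(s)$ estimates exceed $\theta2^{-h}/4$ in absolute value, and these include all coordinates that we need. We compute those exactly by global sums. This takes $\hat O(s+D)$ rounds. A run that exceeds this budget is aborted.

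*Error of the iteration.* All terms in the second form of (5) lie in the range of $\Pi$, and row $e$ of $\Pi$ has norm $\sqrt{\sigma_e}$. The rounding errors are martingale differences. Hence $(v_\ell)_e$ has mean at most $\sqrt{\sigma_e}/n$ in absolute value, and variance at most $2\ell\theta^2\sigma_e$.

*Evaluating (4).* Each vertex evaluates the second sum internally. The first sum equals $\mathbb E[\xi'\langle\xi,b\rangle]$. We have $\mathbb E\langle\xi,b\rangle^2\le1$. Since $A\xi'=\sum_iN^iA\xi$ and $N$ commutes with $\Pi$, we also have $\mathbb E(A\xi')_e^2\le\ell^2\sigma_e$. By 4-wise independence, the product of the two has second moment at most $3\ell^2\sigma_e$. So it suffices to average over $O(\ell^2/\eta^2)$ pairs, at the cost of one global sum each.

By Chebyshev's inequality, the resulting potentials are correct on a given edge up to $\eta\sqrt{\sigma_e/k_e}=\eta\sqrt{R_e}$ with probability $2/3$. We repeat $O(\log n)$ times. The vertices broadcast their potentials, and each edge takes the median.

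Renewing the stock takes $\hat O(\sqrt n+D)$ rounds. A query uses $\tilde O(\eta^{-2})$ pairs, and $\eta^{-2}\le n^{1/4}/\eta\le\sqrt n$. This gives the amortized bound. ∎

Taking $X=\xi+Ug'$, with further 4-wise independent signs $g'$, we obtain the following from (2).

**Corollary 4.3.** *In $\hat O(D)$ amortized rounds, the oracle also produces a random potential $X$ with $\mathbb E XX^T\approx_{2\epsilon}L^{-1}$ and $\mathbb E\langle a,X\rangle^4\le3(\mathbb E\langle a,X\rangle^2)^2$ for all $a$.*

## 5 Minimum Cost Maximum Flow

By binary search on the flow value, it suffices to route given integral demands at minimum cost. We add two antiparallel arcs along each edge of a BFS tree. We choose their capacities such that $u/2$ meets the demands, where $u$ is the vector of all $m$ capacities. Their cost is so large that they are used only if the original instance is infeasible.

As in [DS08, FdV22], a small random perturbation of the costs makes the optimum unique, and we scale the costs $c$ back to integers. Every nontrivial residual cycle of the optimum then costs at least $1$. Hence a feasible flow whose cost is within $1/3$ of optimal rounds to the optimum.

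### 5.1 The Weighted Central Path

We use the trigonometric barrier and the weight chasing of [LS14], with leverage score weights in the style of [BLSS20]. Write a flow as $u/2+u\theta/\pi$. In this section, row $e$ of $B$ and the cost $c_e$ are multiplied by $u_e/\pi$.

For weights $w>0$, the *center* minimizes $c^T\theta-\sum w_e\log\cos\theta_e$ subject to $B^T\theta=0$. It is given by the potentials $y$ that satisfy
$$t=By-c,\qquad\theta=\arctan(t/w),\qquad B^T\theta=0 .$$
Its cost exceeds the optimum by at most $\sum|t_e|(\pi/2-|\theta_e|)\le\sum w_e$. Put
$$s=\sqrt{t^2+w^2},\qquad k=w/s^2,\qquad L=B^T\operatorname{diag}(k)B,\qquad R_e=(BL^{-1}B^T)_{ee}.$$

Our weights will lie within $n^{\pm O(1)}$. Since $\sum t_e\theta_e=-c^T\theta\le n^{O(1)}$, so does $k$. Choose $\alpha=\Theta(1/\log n)$ such that $k^\alpha\in[1/2,2]$, and let $\tau=\sigma(k^{1-\alpha})+n/m$. For a path parameter $\mu$, we maintain
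$$\|x\|_\infty\le\alpha/100,\qquad\text{where }x=\log\frac{w}{\mu\tau}.\tag{6}$$

For a large constant $C$, let $\lambda=C\log n/\alpha$ and $\delta=\alpha/(C\lambda)$. Let $\|g\|_w^2=\sum w_eg_e^2/\mu$, and
$$\mathcal U=\{g:\|g\|_\infty\le\delta,\ \|g\|_w\le\alpha\delta/50\}.$$

**Lemma 5.1.** *Suppose $\|x\|_\infty\le\alpha/50$ and $\log w$ moves with velocity $g\in\mathcal U$. Then $\|\dot y\|_L\le\sqrt\mu\|g\|_w$, and $\log\tau$ moves with velocity in $(1-\alpha/2)\mathcal U$.*

*Proof.* Let $Z=\operatorname{diag}(t/s)$. Differentiating $B^T\theta=0$ gives $\sqrt k\,\dot t=\Pi Z\sqrt w\,g$, which proves the first claim. Since $\sigma(k)\le4\tau$, it also gives $|\dot t_e|/s_e\le3\|g\|_w$.

The velocity of $\log k$ is $h=(2Z^2-I)g-2Z\dot t/s$. Therefore
$$\sqrt w\,h=(2Z(I-\Pi)Z-I)\sqrt w\,g .$$
So $\|h\|_w\le\|g\|_w$ and $|h_e|\le|g_e|+6\|g\|_w$.

Now let $\sigma$ and $\Pi$ refer to $k^{1-\alpha}$, and let $\Pi^{(2)}$ be the entrywise square. Then $\dot\tau=(1-\alpha)(\operatorname{diag}\sigma-\Pi^{(2)})h$, and $0\preceq\operatorname{diag}\sigma-\Pi^{(2)}\preceq\operatorname{diag}\tau$. Hence $\|\dot\tau/\tau\|_w\le(1-\alpha)e^{\alpha/50}\|g\|_w$. From $\sum_f\Pi_{ef}^2=\sigma_e$ and $\Pi_{ef}^2\le\sigma_e\sigma_f$, we also get $|\dot\tau_e/\tau_e|\le(1-\alpha)(|h_e|+2\|h\|_w)\le(1-\alpha/2)\delta$. ∎

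An *iteration* receives $\tilde x$ with $\|\tilde x-x\|_\infty\le\delta$, and finds $g\in\mathcal U$ that minimizes $\langle a,g\rangle$ for $a=\sinh(\lambda\tilde x)$. The minimizer is a multiple of $-a/w$ clipped to $[-\delta,\delta]$, so a binary search with global sums finds it. We then set $w\leftarrow we^{g-\rho}$ and $\mu\leftarrow\mu e^{-\rho}$, where $\rho=\alpha^2\delta/(C\sqrt n)$.

**Lemma 5.2.** *If initially $\|x\|_\infty\le1/\lambda$, then all iterations preserve (6).*

*Proof.* We have $\rho\mathbf 1\in(\alpha/100)\mathcal U$, and the norm changes by a factor $1+O(\delta)$ during an iteration. By Lemma 5.1, $x$ changes by $g-g'$ with $g'\in(1-\alpha/3)\mathcal U$.

Let $\Phi=\sum\cosh(\lambda x_e)$ and $\|v\|_*=\max_{g\in\mathcal U}\langle v,g\rangle$. By the mean value theorem,
$$\Delta\Phi/\lambda\le-\tfrac\alpha3\|a\|_*+O(\lambda\delta)(\|a\|_*+\|\mathbf 1\|_*)\le-\tfrac\alpha4\|a\|_*+\alpha m\delta .$$
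As $\|a\|_*\ge\alpha\delta\|a\|_\infty/100$, the potential decreases whenever $\|a\|_\infty>400m/\alpha$. It never more than doubles in one iteration. So $\Phi=O(m^2/\alpha)$ throughout, which implies (6). ∎

**Initialization.** Take $w=\mu v$, with $\mu$ a large polynomial. Then $\sum t_e^2/w_e\le n^{O(1)}\ll\mu$. So $k$ is almost $1/w$, and $\|y\|_L\ll\sqrt\mu$. We therefore need $v\approx\sigma(v^{\alpha-1})+n/m$, and iterate
$$v\leftarrow\big(v^{1-\alpha}(\sigma(v^{\alpha-1})+n/m)\big)^{1/(2-\alpha)} .$$
This map is monotone by Rayleigh's principle, and it is homogeneous of degree at most $1/2$. So it halves $\ell_\infty$ distances between logarithms. Hence $O(\log n)$ repetitions suffice, with leverage scores estimated through Corollary 4.3.

From this starting point, $\tilde O(\sqrt n)$ iterations bring $\sum w_e$ below $1/3$. It remains to supply $\tilde x$.

### 5.2 Stability

We group the iterations into *phases* of length $j\le n^{1/92}$, and put $\Gamma=j^2$. A superscript $0$ refers to the start of the phase. We scale $w$ and $c$ such that $\mu\in[1/2,1]$ during the phase. Then $\|\sqrt w-\sqrt{w^0}\|^2\le\Gamma$, and (6) gives $R_e=O(s_e^2)$.

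Let $X=|t-t^0|/s^0$, $X'=|t-t^0|/s$ and $\psi(z)=\min(z,z^2)$. Let $E_\varepsilon$ be the set of arcs with $X_e>\varepsilon$ or $|\log(w_e/w^0_e)|>\varepsilon$. The next lemma is a weighted relative of the stability bounds in [GLP21].

**Lemma 5.3.** *For $\varepsilon\le1/4$, the following hold throughout the phase.*

1. *$\sum(w^0\psi(X)+w\psi(X'))=O(\Gamma)$ and $\sum_{E_\varepsilon}(w+w^0)=O(\Gamma/\varepsilon^2)$.*
2. *$\|y-y^0\|_{L^0}=O(\Gamma)$.*
3. *$\sum_{E_{1/4}}(kR^0+k^0R)=O(\Gamma^2)$, $L\preceq O(\Gamma^2)L^0$ and $L^0\preceq O(\Gamma^2)L$.*

*Proof.* (1) We have $\sum(t-t^0)(\theta-\theta^0)=0$. Consider one term, and assume by symmetry that $|t|\ge|t^0|$. Put $s'=\sqrt{t^2+(w^0)^2}$, $Y=|t-t^0|/s'$ and $H=|\sqrt w-\sqrt{w^0}|$. Then $X/(1+X)\le Y\le\min(X,2)$.

The angle between $(t^0,w^0)$ and $(t,w^0)$ has sine $w^0|t-t^0|/(s^0s')$. The angle between $(t,w^0)$ and $(t,w)$ is acute, with sine at most $|w-w^0|/s'$. So the term is at least
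$$w^0XY-2|w-w^0|Y\ge\tfrac12w^0XY-12H^2 .$$
We have $\psi(X)\le2XY$ and $X'\le2$. If $w/w^0\in[1/2,2]$ then $X'\le2Y$, and otherwise $w=O(H^2)$. In both cases $w\psi(X')=O(w^0XY+H^2)$. Summing over the arcs gives the first bound, and the second follows from it and from $\sum H^2\le\Gamma$.

(2) We have $\|y-y^0\|_{L^0}^2=\sum w^0X^2=O(\Gamma)\max(1,\|X\|_\infty)$, and $\|X\|_\infty=O(\|y-y^0\|_{L^0})$.

(3) Let $\nu$ be minimal with $L\preceq\nu L^0$, and let $J=\sum_{E_{1/4}}kR^0$. Outside $E_{1/4}$ we have $k=\Theta(k^0)$, so $\nu\le O(1)+J$. From $R^0=O(\nu s^2)$ and $R^0=O((s^0)^2)$ we get
$$kR^0=O(\sqrt\nu)\,ws^0/s\le O(\sqrt\nu)(w+wX'+w^0).$$
By (1), $J=O(\sqrt\nu\,\Gamma)$. Hence $\nu$ and $J$ are $O(\Gamma^2)$. The other direction is the same. ∎

### 5.3 Simulating a Phase

At the start of a phase, we know the center and build the oracle for $k^0$ and for $(k^0)^{1-\alpha}$. The oracle also solves perturbed systems.

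**Lemma 5.4.** *Let $\bar L=L^0+B^T\operatorname{diag}(d)B$, with $L^0/\Lambda\preceq\bar L\preceq\Lambda L^0$ and $\sum|d_e|R^0_e\le\Lambda$. Suppose $\|\bar L^{-1}b\|_{L^0}\le r$ and $\nu\le r$. Using $O(\Lambda^2\log(2r/\nu))$ queries with $\eta=\nu/(6\Lambda^2r)$, we compute a vector $q$ such that $z=(L^0)^{-1}q$ satisfies $\|z-\bar L^{-1}b\|_{L^0}\le\nu$. We also learn each $(Bz)_e$ up to $\nu\sqrt{R_e^0}$.*

*Proof.* Start with $q=0$ and repeat $q\leftarrow q+(b-q-B^T\operatorname{diag}(d)\tilde v)/\Lambda$, where $\tilde v$ is the oracle's estimate of $Bz$. With exact answers, the error of $z$ would contract by $1-\Lambda^{-2}$ in the $L^0$-norm. While $\|z\|_{L^0}\le3r$, the oracle adds an error of norm at most $3\eta r\sum|d_e|R_e^0/\Lambda\le3\eta r$ per repetition. These errors accumulate to at most $\nu/2$, which also keeps $\|z\|_{L^0}\le3r$. ∎

**Lemma 5.5.** *Each iteration of a phase can be carried out in $\hat O(j^{22}n^{1/4}+j^8D)$ amortized rounds.*

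*Proof.* Let $\kappa=\alpha\delta$ and $\varepsilon=\kappa/(Cj)$. We keep an implicit point $\hat y=y^0+(L^0)^{-1}q$ with $\|\hat y-y\|_L\le\kappa$. We also keep explicit values $\tilde t$ within $\varepsilon\min(s,s^0)/10$ of $B\hat y-c$. Initially $q=0$.

*Linearization.* Call an arc *active* if $|\tilde t-t^0|>\varepsilon s^0$ or $|\log(w/w^0)|>\varepsilon$. On active arcs, put $\bar t=\tilde t$ and $\bar k=w/(\tilde t^2+w^2)$. On the others, put $\bar t=t^0$ and $\bar k=k^0$. Let $\bar L$ be the Laplacian of $\bar k$.

Let $\omega=|B(\hat y-y)|/s$ and $\chi=|t-\bar t|/s$. Then $\sum w\omega^2\le\kappa^2$, $\omega=O(\kappa)$ and $\chi\le\omega+O(\varepsilon)$. In particular, $\bar k\approx_{O(\kappa)}k$. An active arc has $\omega>\varepsilon/4$ or lies in $E_{\varepsilon/4}$. So $w+w^0$ sums to $O(\Gamma/\varepsilon^2)$ over the active arcs. By Lemma 5.3(3), there is a $\Lambda=\tilde O(j^4)$ with
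$$L^0/\Lambda\preceq\bar L\preceq\Lambda L^0,\qquad\sum_{\text{active}}(\bar k+k^0)(\bar R+R^0)\le\Lambda .\tag{7}$$

*Improving $\hat y$.* Let $y'$ solve the linear system
$$B^T\big[\arctan(\bar t/w)+\bar k(By'-c-\bar t)\big]=0 .$$
At the center $y$, the bracket differs from $\theta$ by $O(ks\chi(\chi+\varepsilon))$. Hence
$$\|y'-y\|_L^2=O\Big(\sum w\chi^2(\chi+\varepsilon)^2\Big).$$
Arcs with $\omega>\varepsilon/4$ contribute $O(\kappa^4)$. All other arcs have $\chi=O(\varepsilon)$. The active ones among them lie in $E_{\varepsilon/4}$, and the inactive ones have $\chi=X'$. By Lemma 5.3(1), both groups contribute $O(\varepsilon^2\Gamma)$. Thus $\|y'-y\|_L\le\kappa/8$.

We apply Lemma 5.4 to the system for $y'-y^0$, with $\nu=\varepsilon/(C\sqrt\Lambda)$. By Lemma 5.3, we can take $r=\tilde O(j^2)$, so $\eta=\tilde\Omega(j^{-13})$. This gives a new $\hat y$ within $\kappa/4$ of $y$. It also gives sufficiently accurate values $\tilde t$, since $R^0=O(\Lambda\min(s,s^0)^2)$ throughout the phase. By Lemma 5.1, the next weight update moves the center by at most $\kappa/4$. So the invariant is preserved.

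*Computing $\tilde x$.* It suffices to estimate the resistances for $\bar k^{1-\alpha}$ up to a factor $1\pm\delta/4$. In this paragraph, all Laplacians have their weights raised to the power $1-\alpha$. This changes (7) only by constants.

Let $M=(L^0)^{-1}\bar L$, and draw $\xi$ from Corollary 4.3. The second moment matrix of $M^{-1/2}\xi$ equals $\bar L^{-1}$ up to a factor $1\pm o(\delta)$. With $L_a=(a^2L^0+\bar L)/(1+a^2)$, we have
$$M^{-1/2}\xi=\frac2\pi\int_0^\infty\frac{\xi-z_a}{1+a^2}\,da,\qquad z_a=L_a^{-1}(L_a-L^0)\xi .$$
A geometric grid of $\tilde O(1)$ points approximates this integral with relative error $\delta/100$ on the spectrum of $M$. If $m_i$ are the eigenvalues of $M$, then
$$\mathbb E\|z_a\|_{L^0}^2\le2\Big(\sum_i|1-1/m_i|\Big)^2=O(\Lambda^2).$$
Indeed, the sum is the trace norm of $\bar L^{-1/2}(\bar L-L^0)\bar L^{-1/2}$, which (7) bounds.

Take $\tilde O(1)$ samples $\xi$. With probability $0.9$, the bound $r=\tilde O(\Lambda)$ is valid for all of their vectors $z_a$. We apply Lemma 5.4 with $\nu=\delta/(C\sqrt\Lambda)$, so $\eta=\tilde\Omega(j^{-14})$. The error on arc $e$ is then at most $\delta\sqrt{\bar R_e}/100$. By Chebyshev's inequality, the mean of the squared potential differences is $(1\pm\delta/4)\bar R_e$ with probability $2/3$. We take the median of $O(\log n)$ repetitions.

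In total, we make $\tilde O(j^8)$ queries with $\eta=\tilde\Omega(j^{-14})$. Every value stored on an arc is a function of its input, of public values, and of values broadcast by its endpoints. So both endpoints maintain it without further communication. ∎

*Proof of Theorem 1.3.* At the end of a phase, we compute $\hat y$ explicitly with Theorem 1.2. We then recover the center by Newton's method. It converges quadratically, by the estimate above with $\bar t=B\hat y-c$ and $\varepsilon=0$. We find the first center in the same way, starting from $\hat y=0$.

A phase takes $\hat O(\sqrt n+j^{23}n^{1/4}+j^9D)$ rounds, and there are $\tilde O(\sqrt n/j)$ phases. We choose
$$j=\max\big(1,\lfloor\min(n^{1/92},(\sqrt n/D)^{1/9})\rfloor\big).$$
Then all queries have $\eta\ge n^{-1/4}$, and the total number of rounds is as claimed. Finally, each arc rounds its flow internally. ∎

## 6 Conclusion

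Up to logarithmic factors, the broadcast constraint does not increase the worst-case complexity of Laplacian solving. Moreover, the lower bound for one system need not be paid in each iteration of an interior point method.

We have not optimized the exponent in Theorem 1.3, and it remains far from $1/2$. Most of the loss comes from solving perturbed systems with a static oracle. An oracle that supports weight updates directly could therefore lead to a substantially better bound.

## References

- [ALH+22] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic, T. Gouleakis. Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. DISC 2022.
- [BLSS20] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC 2020.
- [Bou85] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. Israel J. Math., 1985.
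- [CLS19] M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. STOC 2019.
- [CM05] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.
- [DS08] S. Daitch, D. Spielman. Faster approximate lossy generalized flow via interior point algorithms. STOC 2008.
- [dV23] T. de Vos. Minimum cost flow in the CONGEST model. arXiv:2304.01600.
- [FdV22] S. Forster, T. de Vos. The Laplacian paradigm in the Broadcast Congested Clique. PODC 2022.
- [FGL+21] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. FOCS 2021.
- [GLP21] Y. Gao, Y. P. Liu, R. Peng. Fully dynamic electrical flows: sparse maxflow faster than Goldberg–Rao. FOCS 2021.
- [Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.
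- [KLM+14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS 2014.
- [KLP+16] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC 2016.
- [KP98] S. Kutten, D. Peleg. Fast distributed construction of small k-dominating sets and applications. J. Algorithms, 1998.
- [LS14] Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS 2014.
- [LS18] H. Li, A. Schild. Spectral subspace sparsification. FOCS 2018.
- [Sen26] S. Senge. Exact shortest paths and maximum flow in planar networks in the CONGEST model. arXiv:2611.02256.
- [SRS18] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA 2018.
- [SS11] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
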